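# Explaining Arbitrary Graph Neural Networks with Finite Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with max aggregation can be translated into Datalog with negation, and the resulting rules can be used to explain their predictions. For sum aggregation, mean aggregation and attention, no such translation exists. We show that the *explanations* of every message-passing GNN are nevertheless described by a finite Datalog program with inequalities, whatever its weights, activations and aggregations. In particular, every prediction on every dataset is reproduced by a subset of the data whose size depends only on the network. For a fixed network, such a subset can be found in linear time, and the relevance of a fact to a prediction can be decided in linear time. The results follow from a well-quasi-ordering theorem for datasets, which we prove using polynomial ideals. We also show that the size bound cannot be computed from the weights. If each fact carries messages in both directions, the theorem holds for two layers and fails for three.

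## 1 Introduction

A GNN applied to a knowledge graph takes a set of facts and predicts new ones. Its users will want to know which input facts produce a prediction, whether a particular fact matters, and whether a few given facts are enough to guarantee it. These questions are well understood for rules, which is one reason for seeking translations of GNNs into Datalog.

Tena Cucala et al. (2022; 2023) obtained such translations for GNNs that are monotonic by construction. Tena Cucala and Cuenca Grau (2024) removed the monotonicity requirement for max aggregation. They translate every max GNN into Datalog with negation, and they explain a single prediction by following the neighbours at which the maxima are attained. They leave three tasks for future work: handling sum aggregation and attention, finding rules with weaker guarantees than equivalence, and making explanations concise.

Their construction rests on the finiteness of the set of feature values of a max GNN, and it has no counterpart for the other common aggregations. One layer of sum or mean aggregation can test whether a vertex has more red than blue neighbours. No Datalog program with negation and inequalities can do this, since rules with $k$ variables cannot count beyond $k$. Wałęga and Cuenca Grau (2026a; 2026b) cover arbitrary aggregations, but they must assume that the network satisfies a preservation property, such as monotonicity, on all graphs. Trained networks with unconstrained weights need not have any such property (Morris et al. 2024).

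In this paper, we show that no assumption of this kind is needed if the rules are asked to describe the explanations of a network. Call a subset of the input a *witness* if the network makes the prediction when given that subset alone. We prove the following for every message-passing GNN.

- One finite, non-recursive, negation-free program with inequalities derives exactly the predictions that have a witness. Up to renaming, the GNN has only finitely many minimal witnesses across all datasets (Theorem 9).
- This program agrees with the GNN on each dataset whose subsets the GNN treats monotonically. With one level of negation, a finite program agrees with it wherever the prediction changes a bounded number of times as facts are added (Theorem 11).
- For a fixed GNN, a minimal witness can be found in linear time. The relevance of a fact, and the sufficiency of a fixed number of facts, are also described by finite programs and decidable in linear time (Theorems 14 and 15). Both notions quantify over exponentially many subsets of the data.

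All of these follow from Theorem 8: in every infinite sequence of datasets, some dataset reproduces the behaviour of an earlier one, on all subsets and for all GNNs of a given depth at once. The difficulty is that a vertex may be reached along many paths, so that deleting one fact changes many parts of the computation. We express the absence of conflicts between these parts by inequalities. We then show that every infinite set of bounded-depth rules with arbitrary inequalities is equivalent to a finite subset (Theorem 7).

The results have two limits, which we prove in Section 6. First, the program and the size bound cannot in general be computed from the network, although a single algorithm finds the witnesses for all networks. Second, as in Tena Cucala and Cuenca Grau (2024), each binary fact carries messages in one direction. Inverse edges are allowed if they count as separate facts. If both directions must be deleted together, finiteness holds for two layers and fails for three.

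## 2 Preliminaries

**Datasets** We fix unary predicates $U_1,\dots,U_\delta$, a binary predicate $E^c$ for each colour $c$ in a finite set $\mathsf{Col}$, and countably many constants. A *dataset* is a finite set of facts over this signature. For a dataset $D$ and constants $a,b$, let
$$\mathsf{lab}_D(a)=\{i \mid U_i(a)\in D\},\qquad \mathsf{col}_D(a,b)=\{c\mid E^c(a,b)\in D\}.$$
We call $b$ a *successor* of $a$ if $\mathsf{col}_D(a,b)\neq\emptyset$, and a *$c$-successor* if this set contains $c$.

**Datalog with Negation and Inequalities** A *rule* has the form $B_1\wedge\dots\wedge B_n\to H$. The head $H$ is an atom, and each $B_i$ is an atom, a negated atom, or an inequality $y\neq z$. Inequalities do not count as atoms. Rules contain no constants, and they may use auxiliary predicates of any positive arity. A *program* is a finite set of rules; it is *positive* if it has no negated atoms.

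A *match* of a rule in a set of facts $D$ is a map $\mu$ from its variables to constants that makes the body true in $D$. The rule then *derives* $H\mu$ on $D$. For a set of rules $\mathcal R$, we write $T_{\mathcal R}(D)$ for the set of facts so derived, and $T^2_{\mathcal R}(D)$ for $T_{\mathcal R}(T_{\mathcal R}(D))$. Matches may use constants outside $D$, which is convenient because deleting facts can make a constant disappear.

**Graph Neural Networks** A *GNN* $\mathcal N$ with $L\ge1$ layers consists of arbitrary functions $g_0,\dots,g_L$ and $\mathsf{cls}$, the last with values in $\{0,1\}$. It assigns to each dataset $D$ and constant $a$ the features $\mathbf v_0(D,a)=g_0(\mathsf{lab}_D(a))$ and
$$\mathbf v_\ell(D,a)=g_\ell\Big(\mathbf v_{\ell-1}(D,a),\ \{\!\{(\mathsf{col}_D(a,b),\mathbf v_{\ell-1}(D,b))\mid b\text{ a successor of }a\}\!\}\Big),\tag{1}$$
where $\{\!\{\cdot\}\!\}$ denotes a multiset. Its output is $\mathcal N(D,a)=\mathsf{cls}(\mathbf v_L(D,a))$. A network with several output predicates is treated one predicate at a time.

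Equation (1) covers sum, mean, max, attention and any mixture of them. The functions need not be continuous or computable. For lower bounds, we use *sum GNNs* and *max GNNs*. In these, $\mathbf v_0(D,a)$ is the characteristic vector of $\mathsf{lab}_D(a)$, the function $\mathsf{cls}$ is a threshold, and $\mathbf v_\ell(D,a)$ is
$$\mathsf{ReLU}\Big(\mathbf A_\ell\mathbf v_{\ell-1}(D,a)+\sum_{c\in\mathsf{Col}}\mathbf B^c_\ell\,\mathsf{agg}\{\!\{\mathbf v_{\ell-1}(D,b)\mid E^c(a,b)\in D\}\!\}+\mathbf b_\ell\Big).\tag{2}$$
Here $\mathsf{agg}$ is the sum or the maximum, respectively, and is zero on the empty multiset.

**Explanations** The following notions are relative to a GNN $\mathcal N$, a dataset $D$ and a constant $a$.

- A *witness* is a set $S\subseteq D$ with $\mathcal N(S,a)=1$. It is *minimal* if no proper subset is a witness.
- A fact $f\in D$ is *relevant* if $\mathcal N(S\cup\{f\},a)\neq\mathcal N(S,a)$ for some $S\subseteq D\setminus\{f\}$.
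- A set $F\subseteq D$ is *sufficient* if $\mathcal N(S,a)=1$ whenever $F\subseteq S\subseteq D$.

Negative predictions are covered by replacing $\mathsf{cls}$ with $1-\mathsf{cls}$.

**Well-Quasi-Orders** A reflexive and transitive relation $\preceq$ is a *well-quasi-order* (wqo) if every infinite sequence $s_1,s_2,\dots$ has $s_i\preceq s_j$ for some $i<j$. The product of two wqos is a wqo. By Higman's lemma (Higman 1952), so is the following order on finite sequences over a wqo: one sequence is below another if it is pointwise below a subsequence of it.

## 3 From Arbitrary GNNs to Rules

This section proves our main theorem. In Section 3.1, we define an order on datasets that all GNNs respect, and we associate with each dataset a rule whose matches certify this order. In Section 3.2, we prove a compactness theorem for rules of bounded depth. Section 3.3 combines the two. Throughout, we fix the number of layers $L$.

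### 3.1 Comparing Datasets

A natural way to look for a small witness is to unravel the data into a tree and prune it. The following example shows why this is not enough.

**Example 1.** Let $t\geq1$. Suppose that $\mathcal N$ accepts $a$ when it has exactly one $c_1$-successor and one $c_2$-successor, and their numbers $m$ and $n$ of successors satisfy $(t+1)m\ge t(n+1)$. Every accepted tree has a witness with three facts, in which $m=1$ and $n=0$. If the two successors are the same constant $b\neq a$, however, then $m=n$ in every witness, and $t+2$ facts are needed.

We therefore compare the datasets themselves. A *pointed dataset of arity* $q\geq1$ is a pair $(D,\mathbf a)$, where $\mathbf a=(a_1,\dots,a_q)$ is any tuple of constants. A fact of $D$ is *pinned* if all its arguments occur in $\mathbf a$.

**Definition 2.** *We write $(D,\mathbf a)\preceq(D',\mathbf a')$ if $a_t\mapsto a'_t$ defines a bijection $\iota$ between the constants of $\mathbf a$ and those of $\mathbf a'$, and there are pairwise disjoint, possibly empty sets $\rho(f)\subseteq D'$, one for each $f\in D$, such that:*

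1. *$\rho(f)=\{\iota(f)\}$ for each pinned fact $f$; and*
2. *$\mathcal N(\rho(X),a'_t)=\mathcal N(X,a_t)$ for each GNN $\mathcal N$ with $L$ layers, each $X\subseteq D$ and each $t$, where $\rho(X)=\bigcup_{f\in X}\rho(f)$.*

Thus any experiment that deletes facts from $D$ can be repeated inside $D'$ with the same outcome. The relation is reflexive, and composing the maps $\rho$ shows that it is transitive.

Let $A$ be the set of constants in $\mathbf a$. A *walk* of $(D,\mathbf a)$ is a sequence $w=b_0\dots b_n$ with $0\le n\le L$, where $b_0\in A$, and each later $b_k$ is a successor of $b_{k-1}$ outside $A$. We let $|w|=n$ and $\mathsf{end}(w)=b_n$. If $|w|<L$ and $e$ is a successor of $\mathsf{end}(w)$, then $w\cdot e$ denotes the walk $we$ when $e\notin A$, and the walk $e$ of length zero when $e\in A$.

**Definition 3.** *The rule $r_{D,\mathbf a}$ has a variable $x_w$ for each walk $w$. Its head is $H(x_{a_1},\dots,x_{a_q})$, for a fixed auxiliary predicate $H$, and its body consists of*
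$$U_i(x_w)\qquad\text{for each } i\in\mathsf{lab}_D(\mathsf{end}(w)),\tag{3}$$
$$E^c(x_w,x_{w\cdot e})\qquad\text{whenever } |w|<L\text{ and }E^c(\mathsf{end}(w),e)\in D,\tag{4}$$
$$x_w\neq x_{w'}\qquad\text{whenever } \mathsf{end}(w)\neq\mathsf{end}(w').\tag{5}$$

The map $x_w\mapsto\mathsf{end}(w)$ is a match, so $r_{D,\mathbf a}$ derives $H(\mathbf a)$ on $D$. We call the image of a body atom under this map its *origin*. A match in another dataset may split a constant of $D$ into several copies, but by (5) it never merges two different constants. This is what allows us to turn it into an actual subset of the data.

**Lemma 4.** *If $r_{D,\mathbf a}$ derives $H(\mathbf a')$ on $D'$, then $(D,\mathbf a)\preceq(D',\mathbf a')$. The map $\rho$ can be computed from the match, and $|\rho(D)|$ is at most the number of body atoms of $r_{D,\mathbf a}$.*

*Proof.* Let $\mu$ be the match. For each constant $b$ in its image, choose a shortest walk $w_b$ with $\mu(x_{w_b})=b$. Call a body atom *selected* if its first argument is one of the variables $x_{w_b}$, and let
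$$\rho(f)=\{B\mu\mid B\text{ is a selected atom with origin }f\}.$$
By (5), the value $\mu(x_w)$ determines $\mathsf{end}(w)$. Hence $B\mu$ determines the origin of $B$, and the sets $\rho(f)$ are disjoint. For the same reason, $\iota(a)=\mu(x_a)$ is injective on $A$. The only walk ending in $a\in A$ is $a$ itself. Since $L\geq1$, a pinned fact is therefore the origin of exactly one body atom, and that atom is selected. This proves Condition 1.

For Condition 2, fix $\mathcal N$ and $X\subseteq D$. We prove by induction on $\ell$ that
$$\mathbf v_\ell(\rho(X),\mu(x_w))=\mathbf v_\ell(X,\mathsf{end}(w))\qquad\text{whenever }|w|+\ell\le L.\tag{6}$$
Let $b=\mu(x_w)$, $u=w_b$ and $d=\mathsf{end}(w)$. Then $\mathsf{end}(u)=d$ and $|u|\le|w|$. The facts of $\rho(X)$ with first argument $b$ are exactly the images of the atoms that have first argument $x_u$ and origin in $X$. In particular, $\mathsf{lab}_{\rho(X)}(b)=\mathsf{lab}_X(d)$, which is the base case.

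If $\ell\geq1$, then $|u|<L$. The map $e\mapsto\mu(x_{u\cdot e})$ is injective by (5). By (4), it is thus a bijection from the successors of $d$ in $X$ to the successors of $b$ in $\rho(X)$, and it preserves the sets of colours. Since $|u\cdot e|\le|w|+1$, the induction hypothesis for $\ell-1$ applies to each $u\cdot e$, and also to $w$. Both sides of (6) therefore apply $g_\ell$ to the same arguments.

Taking $w=a_t$ and $\ell=L$ in (6) gives Condition 2. $\square$

### 3.2 Compactness for Rules with Inequalities

The rules $r_{D,\mathbf a}$ can be arbitrarily large, but their atoms have a shallow structure.

**Definition 5.** *A rule has* depth at most $d$ *if its variables can be arranged in a rooted tree, with at most $d$ variables on each branch, so that the variables of each of its atoms lie on a single branch. This applies to the head and to negated atoms. No condition is imposed on inequalities.*

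The rule $r_{D,\mathbf a}$ has depth at most $q+L$. To see this, put the variables $x_a$ with $a\in A$ on a path starting at the root. Attach the variables of walks of length one to the end of this path, and make each remaining $x_{we}$ a child of $x_w$.

Now consider a sequence $r_1,r_2,\dots$ of rules of depth at most $d$ over finitely many predicates. For each rule, fix a tree as in Definition 5 and an order on the children of each vertex, and order the variables by preorder traversal. An *embedding* of $r_i$ into $r_j$ is a strictly increasing map between their variables that sends the head to the head, positive body atoms to positive body atoms, and negated ones to negated ones. Embeddings are closed under composition. They are not required to respect inequalities.

**Lemma 6.** *For each $n$, let $m_n$ be a monomial in the variables of $r_n$. Then there are $i<j$ and an embedding $\varphi$ of $r_i$ into $r_j$ such that $\varphi(m_i)$ divides $m_j$.*

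*Proof.* Attach each atom of $r_n$ to its deepest variable, marking it as head, positive or negated. The *shape* of a variable is the set of marked atoms attached to it, with each variable replaced by its depth. There are finitely many shapes. Label each variable with its shape and its exponent in $m_n$. Compare labels by equality of shapes and by $\le$ on exponents; this is a wqo.

An ordered labelled tree consists of a root label and a finite sequence of shallower trees. Compare two such trees by comparing their root labels, and their sequences as in Higman's lemma. By induction on $d$, this is a wqo on our trees.

We obtain $i<j$ and an injective map $\varphi$ between the variables of $r_i$ and $r_j$ that preserves the root, the parent relation, the order of siblings and the shapes, and does not decrease exponents. It is strictly increasing for the preorder traversal. It preserves depths and ancestors, so it sends each marked atom attached to $y$ to one attached to $\varphi(y)$. Hence it is an embedding, and $\varphi(m_i)$ divides $m_j$. $\square$

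The inequalities of a rule form an arbitrary graph, which cannot be recorded in these labels. We record them in a polynomial instead, and apply Lemma 6 to leading monomials. The reduction step is the one used to prove equivariant versions of Hilbert's basis theorem (Cohen 1967; Aschenbrenner and Hillar 2007; Sam and Snowden 2017; Ghosh and Lasota 2024).

**Theorem 7.** *Let $\mathcal R$ be a possibly infinite set of rules of depth at most $d$ over finitely many predicates. Then there is a finite $\mathcal P\subseteq\mathcal R$ with $T_{\mathcal P}(D)=T_{\mathcal R}(D)$ for every set of facts $D$.*

*Proof.* Suppose not. We can then choose, for $n=1,2,\dots$, a rule $r_n\in\mathcal R$, a set of facts $D_n$, and a match $\mu_n$ of $r_n$ in $D_n$ deriving a fact that none of $r_1,\dots,r_{n-1}$ derives on $D_n$.

Identify the constants with distinct rational numbers. Let $R_n$ be the ring of rational polynomials in the variables of $r_n$, and let
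$$p_n=\prod_{(y\neq z)\text{ in } r_n}(y-z).\tag{7}$$
An assignment satisfies the inequalities of $r_n$ exactly when $p_n$ does not vanish on it. In particular, $p_n(\mu_n)\neq0$.

Let $J_n$ be the ideal of $R_n$ generated by all $\varphi(p_i)$, where $i<n$ and $\varphi$ is an embedding of $r_i$ into $r_n$. For such a $\varphi$, the assignment $\mu_n\circ\varphi$ satisfies all positive and negated body atoms of $r_i$ in $D_n$, and it yields the same head as $\mu_n$. By the choice of $\mu_n$, it must violate an inequality of $r_i$. Thus $\varphi(p_i)$ vanishes on $\mu_n$, and so does every element of $J_n$. It follows that the coset $p_n+J_n$ does not contain the zero polynomial.

Order the monomials of $R_n$ lexicographically, according to the order of the variables. This is a well-order, it is compatible with multiplication, and embeddings preserve it. Choose $h_n\in p_n+J_n$ whose leading monomial $m_n$ is least. By Lemma 6, there are $i<j$ and an embedding $\varphi$ such that $\varphi(m_i)$ divides $m_j$.

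We have $\varphi(p_i)\in J_j$ by definition, and $\varphi(J_i)\subseteq J_j$ because embeddings compose. Hence $\varphi(h_i)\in J_j$, and its leading monomial is $\varphi(m_i)$. For a suitable rational $\gamma$, the leading terms cancel in
$$h_j-\gamma\cdot\frac{m_j}{\varphi(m_i)}\cdot\varphi(h_i).$$
This polynomial belongs to $p_j+J_j$, so it is nonzero, and its leading monomial is smaller than $m_j$. This contradicts the choice of $h_j$. $\square$

### 3.3 Construction of the Explanation Program

A program $\mathcal P$ *defines* a class $\mathcal Q$ of pointed datasets if $H(\mathbf a)\in T_{\mathcal P}(D)$ holds exactly when $(D,\mathbf a)\in\mathcal Q$. We can now state the main theorem.

**Theorem 8.** *For all $L$ and $q$, the relation $\preceq$ is a wqo on pointed datasets of arity $q$. Every class $\mathcal Q$ of them that is upward closed under $\preceq$ is defined by a positive program, consisting of finitely many rules $r_{D,\mathbf a}$ with $(D,\mathbf a)\in\mathcal Q$.*

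*Proof.* Let $\mathcal Q$ be any class of pointed datasets of arity $q$. The rules of its members have depth at most $q+L$. By Theorem 7, they are equivalent to the program $\mathcal P$ formed by the rules of a finite subclass $\mathcal Q_0$. For each $(D,\mathbf a)\in\mathcal Q$, the rule $r_{D,\mathbf a}$ derives $H(\mathbf a)$ on $D$, and hence so does $\mathcal P$. Conversely, if $\mathcal P$ derives $H(\mathbf a)$ on any dataset $D$, then by Lemma 4 some member of $\mathcal Q_0$ lies below $(D,\mathbf a)$.

If $\mathcal Q$ is upward closed, this shows that $\mathcal P$ defines it. If $\mathcal Q$ consists of the terms of an infinite sequence, then $\mathcal Q_0$ lies within some initial segment, and the next term is above a member of $\mathcal Q_0$. Hence $\preceq$ is a wqo. $\square$

**Theorem 9.** *For each GNN $\mathcal N$, there are a positive program $\mathcal P_{\mathcal N}$ and a number $K_{\mathcal N}$ such that, for every dataset $D$ and constant $a$:*

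1. *$\mathcal P_{\mathcal N}$ derives $H(a)$ on $D$ if and only if $D$ contains a witness for $a$; and*
2. *every minimal witness has at most $K_{\mathcal N}$ facts.*

*Moreover, each rule of $\mathcal P_{\mathcal N}$ has the form $r_{D_0,a_0}$ with $\mathcal N(D_0,a_0)=1$.*

*Proof.* Let $\mathcal P_{\mathcal N}$ be the program constructed in the preceding proof for the class of all $(D_0,a_0)$ with $\mathcal N(D_0,a_0)=1$. If $S\subseteq D$ is a witness, then $\mathcal P_{\mathcal N}$ derives $H(a)$ on $S$. Being positive, it also derives $H(a)$ on $D$.

Conversely, suppose that a rule $r_{D_0,a_0}$ of $\mathcal P_{\mathcal N}$ derives $H(a)$ on $D$. By Lemma 4, the set $\rho(D_0)\subseteq D$ is a witness. It has at most $K_{\mathcal N}$ facts, where $K_{\mathcal N}$ is the largest number of body atoms in a rule of $\mathcal P_{\mathcal N}$. Applying both directions with a minimal witness in place of $D$ proves the second claim. $\square$

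So every prediction of $\mathcal N$ is derived by one of finitely many rules, and every match of one of these rules contains facts from which $\mathcal N$ really makes the prediction. The hidden features on these facts will generally differ from those on $D$.

Some explanation methods delete only binary facts and retain all unary ones. To cover them, add $\mathsf{not}\ U_i(x_w)$ to Definition 3 for each $i\notin\mathsf{lab}_D(\mathsf{end}(w))$. Theorem 7 still applies. The witness $\rho(D_0)$ then contains every unary fact of $D$ about a constant in the match, and adding the other unary facts does not affect the prediction. Thus a bounded number of binary facts suffices in this setting too.

## 4 Exact Programs with Negation

The program $\mathcal P_{\mathcal N}$ may derive $H(a)$ on a dataset where $\mathcal N$ does not accept $a$, because further facts can cancel the effect of a witness. In this section, we use negation to correct for a bounded number of such cancellations. We fix an arbitrary GNN $\mathcal N$.

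**Definition 10.** *The* alternation $\mathsf{alt}(D,a)$ *is the largest $n\geq0$ for which there are $S_1\subseteq\dots\subseteq S_n\subseteq D$ with $\mathcal N(S_j,a)=1$ for odd $j$ and $\mathcal N(S_j,a)=0$ for even $j$.*

The alternation is finite, as consecutive sets in the chain differ. It is at most one exactly when $S\mapsto\mathcal N(S,a)$ is monotonic on the subsets of $D$.

**Theorem 11.** *For each $k\geq1$, there is a program $\mathcal P_{\mathcal N,k}$ such that, for all $D$ and $a$,*
$$H(a)\in T^2_{\mathcal P_{\mathcal N,k}}(D)\quad\text{if and only if}\quad\mathcal N(D,a)=1\text{ and }\mathsf{alt}(D,a)\le2k.$$

*Proof.* First, $\mathcal N(D,a)=1$ if and only if $\mathsf{alt}(D,a)$ is odd, since otherwise $D$ could be appended to a longest chain.

For each $n$, the class of all $(D,a)$ with $\mathsf{alt}(D,a)\ge n$ is upward closed, because $\rho$ preserves inclusions and outputs. By Theorem 8, a positive program defines it. Rename its head predicate to a fresh predicate $A_n$. Let $\mathcal P_{\mathcal N,k}$ consist of these programs for $1\le n\le2k$, together with the rules
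$$A_{2j-1}(x)\wedge\mathsf{not}\ A_{2j}(x)\to H(x)\qquad\text{for }1\le j\le k.$$
The first application derives $A_n(a)$ exactly when $\mathsf{alt}(D,a)\ge n$. The second derives $H(a)$ exactly when $\mathsf{alt}(D,a)$ is odd and less than $2k$. $\square$

Each $\mathcal P_{\mathcal N,k}$ is therefore sound on all datasets, and it is exact wherever the alternation is at most $2k$, however large the dataset. This yields a preservation theorem relative to any class closed under subsets, such as the datasets satisfying given keys or denial constraints.

**Corollary 12.** *Let $\mathcal C$ be a class of datasets closed under subsets.*

1. *$\mathcal N$ agrees on $\mathcal C$ with a positive program if and only if it is monotonic under inclusion on $\mathcal C$. The same program $\mathcal P_{\mathcal N}$ works for all such classes.*
2. *$\mathcal N$ agrees on $\mathcal C$ with a Boolean combination of positive programs if and only if its alternation is bounded on $\mathcal C$.*

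*Proof.* Positive programs are monotonic. If $\mathcal N$ is monotonic on $\mathcal C$, then $D\in\mathcal C$ contains a witness exactly when $\mathcal N(D,a)=1$, so Theorem 9 applies.

If the alternation is bounded, the proof of Theorem 11 gives a Boolean combination. Conversely, suppose that $\mathcal N$ is a Boolean combination of $m$ positive programs on $\mathcal C$. Along a chain as in Definition 10, the set of programs deriving $H(a)$ grows strictly at each step. The chain thus has at most $m+1$ members. $\square$

## 5 Explanation of Individual Predictions

We next show how to explain a prediction without knowing $\mathcal P_{\mathcal N}$, and how to decide relevance and sufficiency. Running times refer to a RAM with logarithmic word size, with constants represented by integers of magnitude $O(|D|)$.

Acyclic queries with inequalities are known to be efficiently evaluable (Papadimitriou and Yannakakis 1999; Bagan, Durand, and Grandjean 2007). We prove the form that we need, using linear-algebraic representative sets in the manner of Lovász (1977).

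**Lemma 13.** *There is an algorithm that, given $r=r_{D_0,\mathbf a_0}$ and $(D,\mathbf a)$, finds a match of $r$ in $D$ deriving $H(\mathbf a)$ or reports that there is none. For each fixed $r$, it runs in time linear in $|D|$.*

*Proof.* The tuple $\mathbf a$ fixes the values of the head variables; if it does so inconsistently, there is no match. Let $p$ be the polynomial (7) of $r$. For a partial assignment $\nu$, let $p_\nu$ result from substituting the values of $\nu$ into $p$.

Let $M$ be a set of assignments with a common domain. A subset $M'$ *spans* $M$ if each $p_\nu$ with $\nu\in M$ is a linear combination of those with $\nu\in M'$. Substitution is linear, so spanning is preserved by unions, and by products of sets with disjoint domains. Gaussian elimination reduces any spanning subset to a size that depends only on $r$.

For a walk $w$ and a constant $b$, consider assignments to the variables $x_{w'}$ for which $w$ is a prefix of $w'$. Let $M(w,b)$ contain those that send $x_w$ to $b$ and, together with the head values, satisfy every body atom whose first argument is in their domain. For $|w|=0$, we consider only the prescribed value $b$. The set $M(w,b)$ is empty if one of these atoms involves only $x_w$ and head variables and is false. Otherwise, it is the product of $\{x_w\mapsto b\}$ with the sets
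$$\bigcup\{M(we,b')\mid \mathsf{col}_D(b,b')\supseteq\mathsf{col}_{D_0}(\mathsf{end}(w),e)\},$$
one for each walk $we$.

Group the facts of $D$ by their arguments using radix sort. Compute spanning subsets of all $M(w,b)$ in order of decreasing $|w|$, reducing after each binary union or product. This takes constant time for each constant and each fact of $D$, and all numbers have $O(\log|D|)$ bits. Finally, take the product over the walks of length zero. A match exists exactly when the resulting spanning subset contains a $\nu$ with $p_\nu\neq0$, and any such $\nu$ is a match. $\square$

Algorithm 1 uses the GNN only as a black box. It relies on a fixed computable enumeration $(D_1,a_1),(D_2,a_2),\dots$ of all pointed datasets of arity one.

**Algorithm 1** Extracting a rule and a minimal witness

> **Input:** a GNN $\mathcal N$ with $L$ layers; a dataset $D$; a constant $a$ with $\mathcal N(D,a)=1$.
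>
> 1. Find the least $n$ such that $\mathcal N(D_n,a_n)=1$ and $r_{D_n,a_n}$ derives $H(a)$ on $D$, using Lemma 13.
> 2. Compute $\rho$ from the match, as in Lemma 4.
> 3. Find a smallest $S\subseteq\rho(D_n)$ with $\mathcal N(S,a)=1$.
> 4. Return $r_{D_n,a_n}$ and $S$.

**Theorem 14.** *Algorithm 1 returns a minimal witness, and a rule that derives $H(a)$ on $D$ and whose every match, in any dataset, contains a witness. For each fixed $\mathcal N$, it runs in time linear in $|D|$, and it evaluates $\mathcal N$ a bounded number of times on datasets of bounded size.*

*Proof.* Let $n_0$ be such that all rules of $\mathcal P_{\mathcal N}$ come from the first $n_0$ pointed datasets. By Theorem 9, Step 1 stops with $n\le n_0$. It therefore makes boundedly many calls to Lemma 13, all with rules from a fixed finite set. By Lemma 4, the set $\rho(D_n)$ is a witness of bounded size, and the same holds for any other match of the rule. Steps 2 and 3 thus take a bounded number of operations and evaluations. $\square$

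The pinned facts in Definition 2 allow us to ask about specified facts of the input.

**Theorem 15.** *Let $\mathcal N$ be a GNN, and let $R,R_1,\dots,R_k$ be predicates of the data signature.*

1. *There is a positive program that derives $H(a,\mathbf b)$ on $D$ exactly when $R(\mathbf b)$ belongs to $D$ and is relevant for $a$.*
2. *There is a positive program that derives $H(a,\mathbf b_1,\dots,\mathbf b_k)$ on $D$ exactly when $\{R_1(\mathbf b_1),\dots,R_k(\mathbf b_k)\}$ is contained in $D$ and is not sufficient for $a$.*

*For fixed $\mathcal N$ and $k$, the relevance of a given fact and the sufficiency of a given set of $k$ facts are decidable in linear time.*

*Proof.* By Theorem 8 and Lemma 13, it is enough to show that both classes are upward closed. In both cases, the specified facts are pinned.

Suppose that $S\subseteq D\setminus\{f\}$ shows that $f$ is relevant. Then $\rho(S\cup\{f\})=\rho(S)\cup\{\iota(f)\}$, and $\iota(f)\notin\rho(S)$ by disjointness. As $\rho$ preserves outputs, $\rho(S)$ shows that $\iota(f)$ is relevant.

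Likewise, if $F\subseteq S\subseteq D$ and $\mathcal N(S,a)=0$, then $\iota(F)\subseteq\rho(S)$ and $\mathcal N(\rho(S),\iota(a))=0$. $\square$

The size bound in Lemma 4 also shows that the relevance of $f$ is always exhibited by a set $S$ of at most $K$ facts, for some $K$ depending only on $\mathcal N$. This has a consequence for attribution by sampling. Insert the facts of $D$ in a uniformly random order, and consider the probability that inserting $f$ changes the prediction; this is the unsigned version of its Shapley value. The facts preceding $f$ form exactly $S$ with probability at least $|D|^{-K-1}$. The score is therefore either zero or at least $|D|^{-K-1}$, and polynomially many samples estimate it to any fixed relative error with high probability.

## 6 Limits of Finite Explanation

We now show that the finiteness in Theorem 9 cannot be made effective, and we determine what happens when each fact carries messages in both directions.

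### 6.1 The Bound Is Not Computable

The sharing of a constant in Example 1 can be used to multiply two numbers, even though each layer of a sum GNN is piecewise linear.

**Theorem 16.** *No algorithm computes, from a seven-layer sum GNN with integer weights, an upper bound on the size of its minimal witnesses. Hence no algorithm computes a positive program satisfying the first claim of Theorem 9.*

*Proof.* It is undecidable whether a finite system of equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=z_k$ has a solution in the natural numbers (Matiyasevich 1970). Given such a system in $z_1,\dots,z_n$, we build a GNN over the colours $0,\dots,n$.

For a feature $g$, write $\langle c\rangle g$ for its sum over the $c$-successors. The first five layers compute the following features, for $1\le i,j\le n$. All are nonnegative, so they can be copied to later layers.

| Layer | New features |
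|---|---|
| 1 | $\mathit{one}=1$ |
| 2 | $\mathit{deg}=\langle0\rangle\mathit{one}$, and $\mathit{gap}_j=\mathsf{ReLU}(1-\langle j\rangle\mathit{one})$ |
| 3 | $\mathit{val}_j=\langle j\rangle\mathit{deg}$, and $\mathit{bad}=\langle0\rangle(\mathit{gap}_1+\dots+\mathit{gap}_n)$ |
| 4 | $\mathit{row}_j=\langle0\rangle\mathit{val}_j$, and $\mathit{err}=\sum_{j=1}^n(\mathit{gap}_j+\langle j\rangle\mathit{bad})$ |
| 5 | $\mathit{prod}_{i,j}=\langle i\rangle\mathit{row}_j$ |

For each equation $e$, let $t_e$ be the difference of its two sides, with a product $z_iz_j$ replaced by $\mathit{prod}_{i,j}$ and each remaining $z_i$ by $\mathit{val}_i$. Layer 6 computes $\mathsf{ReLU}(t_e)$ and $\mathsf{ReLU}(-t_e)$. Layer 7 computes $\mathsf{ReLU}(1-\mathit{err}-\sum_e|t_e|)$, and the threshold is $1$. The GNN thus accepts exactly when $\mathit{err}$ and all $t_e$ are zero.

Suppose that the system has a solution $\mathbf z$. Let $D$ consist of the facts
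$$E^j(a,h_j),\qquad E^0(h_i,u_{i,s}),\qquad E^j(u_{i,s},h_j),$$
for $1\le i,j\le n$ and $1\le s\le z_i$. For $S\subseteq D$, let $z'_i$ be the number of $0$-successors of $h_i$ in $S$. On $S$, the feature $\mathit{err}$ is zero at $a$ exactly when $a$ and all these $0$-successors retain their edges to every $h_j$. In that case, $\mathit{val}_j=z'_j$ and $\mathit{prod}_{i,j}=z'_iz'_j$ at $a$.

Hence $D$ is itself a witness, and every witness $S\subseteq D$ yields a solution $\mathbf z'$ with entries at most $|S|$. Given a bound $K$ on minimal witnesses, we could therefore decide solvability by trying all tuples with entries at most $K$.

Finally, a positive program as in the statement has a match in each minimal witness $S$. The facts used by this match contain a witness, so they form all of $S$. The largest number of body atoms in the program is thus a bound on $|S|$. $\square$

### 6.2 Messages in Both Directions

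A *two-way GNN* is defined by (1), except that $\mathsf{col}_D(a,b)$ also contains an inverse colour $c^-$ whenever $E^c(b,a)\in D$. Deleting a fact now removes two message channels at once. We call two constants *adjacent* if they are the arguments of a binary fact.

**Theorem 17.** *For two-way GNNs with two layers, Lemma 4 holds with a modified rule $r_{D,\mathbf a}$ of depth at most $q+2$. Consequently, Theorems 8, 9 and 11, Corollary 12, and the two definability claims of Theorem 15 hold for these GNNs.*

*Proof.* Let $A$ be the set of constants in $\mathbf a$, and let $B$ contain the other constants adjacent to an element of $A$. Use a variable $x_b$ with origin $b$ for each $b\in A\cup B$. Use also a variable $x_{bd}$ with origin $d$ for each $b\in B$ and each $d\notin A\cup\{b\}$ adjacent to $b$.

The head is as before, and variables with different origins are required to be unequal. The body contains each atom of the following kinds whose origin is a fact of $D$:

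- unary atoms;
- binary atoms over the variables $x_a$ with $a\in A$ and at most one variable $x_b$ with $b\in B$;
- binary atoms with arguments $x_b$ and $x_{bd}$, in either order.

This rule has depth at most $q+2$ and derives $H(\mathbf a)$ on $D$. For $b\in A\cup B$, each fact of $D$ mentioning $b$ is the origin of exactly one body atom mentioning $x_b$.

Let $\mu$ be a match in $D'$. Whenever $b,d\in B$ and $\mu(x_{bd})=\mu(x_d)$, reset $\mu(x_{db})$ to $\mu(x_b)$. The result is still a match. Indeed, $x_{db}$ and $x_b$ have the same origin, and each atom mentioning $x_{db}$ now has the same image as an atom mentioning $x_b$. After these changes,
$$\mu(x_{bd})=\mu(x_d)\quad\text{if and only if}\quad\mu(x_{db})=\mu(x_b).\tag{8}$$
Let $\rho(f)$ contain the images of all body atoms with origin $f$. Disjointness, Condition 1 and the size bound follow as in Lemma 4.

Fix $X\subseteq D$. In $\rho(X)$, the image of each variable has the labels that its origin has in $X$. For $b\in A\cup B$, any other variable with value $\mu(x_b)$ has the form $x_{db}$. By (8), its atoms contribute no facts beyond the images of the atoms mentioning $x_b$. The constants adjacent to $\mu(x_b)$ in $\rho(X)$ thus correspond bijectively to those adjacent to $b$ in $X$, with the same colours and labels. So the first-layer features of $\mu(x_b)$ and $b$ agree.

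For $a\in A$, all constants adjacent to $\mu(x_a)$ in $\rho(X)$ have the form $\mu(x_b)$. Hence the second-layer features of $\mu(x_a)$ and $a$ agree too, which is Condition 2. The listed results now follow by the same proofs as before. $\square$

With a third layer, a constant can tell whether the neighbours of its neighbours are still adjacent to it. This destroys both finiteness and tractability, already for max aggregation.

**Theorem 18.** *There is a two-way max GNN with three layers whose minimal witnesses have unbounded size, and for which the existence of a witness and the relevance of a fact are NP-complete.*

*Proof.* We use a unary predicate $U$ and binary predicates $R$, $\mathit{Next}$, $\mathit{Lit}$ and $\mathit{Opp}$. Write $[P]g$ for the maximum of a feature $g$ over the $P$-successors. The first layer computes $\mathit{in}=[R^-]U$ and $\mathit{out}=1-[R^-]U$. With
$$t=[\mathit{Next}]\mathit{in}+[\mathit{Lit}]\mathit{in}+[\mathit{Opp}]\mathit{out},$$
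the second layer computes $\mathit{good}=\mathsf{ReLU}(t-2)$ and $\mathit{bad}=\mathsf{ReLU}(3-t)$. The third computes $\mathsf{ReLU}([R]\mathit{good}-[R]\mathit{bad})$, and the threshold is $1$. A constant is thus accepted exactly when it has an $R$-successor and all its $R$-successors have $t=3$.

Given a CNF formula with clauses $C_1,\dots,C_m$, take as constants $a$, the clauses, and both literals of each variable. Let $D$ contain:

- $U(a)$, and $R(a,b)$ for each clause or literal $b$;
- for each clause $C_i$, the facts $\mathit{Next}(C_i,C_{i+1})$, where $C_{m+1}=C_1$, and $\mathit{Opp}(C_i,a)$, and $\mathit{Lit}(C_i,\lambda)$ for each $\lambda\in C_i$;
- for each literal $\lambda$, the facts $\mathit{Next}(\lambda,C_1)$, $\mathit{Lit}(\lambda,\lambda)$ and $\mathit{Opp}(\lambda,\bar\lambda)$.

Let $S$ be a witness for $a$, and let $Z$ be the nonempty set of $R$-successors of $a$ in $S$. Some constant has $\mathit{in}=1$, so $U(a)\in S$, and $\mathit{in}=1$ holds exactly on $Z$. The $\mathit{Next}$ condition forces $Z$ to contain all clauses. The $\mathit{Lit}$ condition puts a literal of each clause in $Z$, and the $\mathit{Opp}$ condition excludes complementary literals. The formula is therefore satisfiable, and $|S|\ge m$.

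Conversely, given a satisfying assignment, deleting $R(a,\lambda)$ for each false literal $\lambda$ leaves a witness. Every witness contains $U(a)$, so this fact is relevant exactly when a witness exists. Both problems are thus NP-hard, and they are in NP by guessing a subset. Satisfiable formulas with many clauses give arbitrarily large minimal witnesses. $\square$

## 7 Related Work

The closest results are those of Tena Cucala and Cuenca Grau (2024) and of Wałęga and Cuenca Grau (2026a; 2026b). The former give an equivalent and explicitly constructed program for max aggregation. That guarantee is stronger than ours, and it is unattainable for general GNNs. The latter use Higman's lemma to show that trees of bounded height are well-quasi-ordered, and deduce that monotonic GNNs correspond to existential-positive graded modal logic. Our Lemma 6 is an ordered version of the same classical argument. Their proofs pass from a graph to its unravelling, which is possible because preservation is assumed on all graphs. Theorem 8 orders the datasets themselves and assumes no preservation property. Corollary 12 extends the existence of a positive program to monotonicity on any class closed under subsets.

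Other work characterises the expressive power of GNNs in modal and counting logics (Barceló et al. 2020; Benedikt et al. 2024); Kuusisto and Lutz (2026) give a survey. Morris et al. (2024) and Morris and Horrocks (2025) study sound rules for sum and mean aggregation, and find that such rules can be absent or very restricted.

Searching for a small subgraph that preserves a prediction is the approach of GNNExplainer (Ying et al. 2019). Azzolin et al. (2025) formalise minimal and prime implicant explanations for graph classifiers. Our witnesses and sufficient sets are the corresponding notions for predictions about a constant. A recent study of explanation problems for graph classifiers (arXiv:2612.18457) proves tractability when both the aggregation and the treewidth of the input are bounded. Our relevance is the notion used for queries with negation by Reshef, Kimelfeld, and Livshits (2020), with every fact deletable. Meliou et al. (2010) showed that the causes of an answer to a conjunctive query are definable in non-recursive Datalog with negation. Theorem 15 is a result of that kind for all GNNs.

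Two extreme cases of Theorem 7 are classical. For positive rules without inequalities, it follows from the finiteness of the set of cores of bounded treedepth (Nešetřil and Ossona de Mendez 2006). When all variables are required to be distinct, it follows from the labelled form of the theorem of Ding (1992). The rules of Definition 3 lie between these extremes. Polynomial (7) is the graph polynomial used by Alon and Tarsi (1992). The algebraic finiteness argument comes from the works cited in Section 3.2; what we add is its application to rules with inequalities and, through Lemma 4, to GNNs.

## 8 Conclusion

A GNN with sum aggregation or attention need not be equivalent to any Datalog program. We have proved that its witnesses, its relevant facts and its sufficient sets of each fixed size are nonetheless described by finite programs, and that the associated problems take linear time for each fixed network. The results concern a fixed number of layers, finitely many input predicates, and no global readout. Since the constants involved are not computable in general, a natural next step is to find conditions on training or architecture that keep them small.
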